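# Split equilibrium and fixed point problems in Banach spaces without the adjoint: strong convergence and an exact compactness criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a monotone split equilibrium problem, coupled with the fixed point problem for a relatively nonexpansive mapping, when the linear operator $A$ can only be evaluated at one vector at a time. The two spaces are separable, reflexive and strictly convex with Fréchet differentiable norms, and the first has the Kadec–Klee property. Our algorithm evaluates $A$ once per step and uses neither $A^*$ nor $\|A\|$. It maintains a list of approximations, each of which is revised finitely often. Whenever a solution exists, the final entries of the list converge strongly to the generalized projection of a given point onto the solution set. If the constraint set $C$ is boundedly compact, then, with parameters independent of $A$, the whole sequence of iterates converges strongly. This condition is exact. For every other $C$ and every $\varepsilon>0$ there are problems on $C$ for which no method based on evaluations of $A$, even a randomized one, can guarantee weak convergence to a solution with probability $\varepsilon$. Operators of rank one already show this.

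**Keywords:** Split equilibrium problem, fixed point, adjoint-free algorithm, Banach space, bounded compactness.

**2020 MSC:** 47H05, 47H09, 47J25, 65Y20.

## 1. Introduction

All spaces in this paper are real, and $\mathbb N=\{1,2,\dots\}$. Let $C$ and $Q$ be nonempty closed convex subsets of Banach spaces $E_1$ and $E_2$. The equilibria of a bifunction $F:C\times C\to\mathbb R$ form the set
$$EP(F)=\{z\in C: F(z,y)\ge 0\ \text{for all } y\in C\}.$$
Given also $H:Q\times Q\to\mathbb R$, a bounded linear operator $A:E_1\to E_2$ and a mapping $S:C\to C$, put
$$\Omega=\{z\in EP(F):Az\in EP(H)\},\qquad \Gamma=\Omega\cap \mathrm{Fix}(S).$$
The split equilibrium problem asks for a point of $\Omega$. We look for a point of $\Gamma$.

In Hilbert spaces, Kazmi and Rizvi [12] based their method on the step
$$u_n=T^F_{r_n}\big(x_n+\gamma A^*(T^H_{r_n}-I)Ax_n\big),\qquad 0<\gamma<\|A\|^{-2},$$
where $T^F_r$ and $T^H_r$ are resolvents. The Banach space methods for split problems known to us, such as [8, 18], either apply $A^*$ or solve subproblems that involve $A$ on an infinite-dimensional set.

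To dispense with $A^*$ and $\|A\|$, Guo, Ping, Zhao and Cho [10] fix $v$ with $Av\in Q$, put $U_n=\{y:\|y-v\|\le n,\ Ay\in Q\}$, and insert into a shrinking projection scheme the subproblem of finding $z_n\in U_n$ with
$$H(Az_n,Ay)+\frac1{s_n}\langle y-z_n,Jz_n-Ju_n\rangle\ge0\quad\text{for all }y\in U_n. \tag{1.1}$$
Their main theorem [10, Theorem 3.1] asserts strong convergence to the generalized projection $\Pi_\Gamma x$ of the starting point. It assumes that $E_1$ is uniformly convex and uniformly smooth, and that $E_2$ is reflexive, strictly convex and uniformly smooth. The statement needs a correction (Remark 3.4). Moreover, (1.1) is itself an equilibrium problem over part of $A^{-1}(Q)$, so it leaves open what can be done with finitely many values of $A$ per step.

That question has been studied for linear problems. Lorenz, Schneppe and Tondji [14] solve finite-dimensional least squares problems from such *forward evaluations*. In Hilbert spaces, Seidman [16] showed that least squares approximations on increasing subspaces may diverge. Aspri, Korolev and Scherzer [3] obtain convergence from input–output pairs for injective linear equations under additional conditions. Lower bounds for matrices appear in [9, 11], and operator learning without the adjoint is treated in [7].

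We answer the question for split equilibrium problems, under geometric assumptions weaker than those of [10].

1. In Theorem 3.1, step $n$ uses $A$ only on a prescribed subspace $X_n$. For $X_n=E_1$ the iterates converge strongly to $\Pi_\Gamma x$ whenever $\Gamma\neq\emptyset$, which is the conclusion sought in [10].
2. If $E_1$ is separable, one evaluation of $A$ per step is enough, and the subproblems involving $A$ are finite-dimensional. If $\Gamma\ne\emptyset$, then $\Pi_\Gamma x$ is the strong limit of approximations that are each revised finitely often. The whole sequence converges if $\Pi_\Gamma x$ lies in a $\sigma$-compact set specified in advance.
3. For separable spaces with $E_2\neq\{0\}$, forward evaluations can give convergence of the whole sequence for all consistent problems on $C$ if and only if $C$ is boundedly compact (Theorem 4.2). Necessity persists for weak convergence to an arbitrary solution, for randomized methods with any fixed positive success probability, and for operators of rank one.

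Several ingredients are borrowed. The cuts come from the shrinking projection method [19, 20], and the geometry of $E_1$ is that used by Kimura and Takahashi [13]. Balancing a penalty against a discretization error is standard in regularization theory (see [3]). Our selection rule adapts the priority method of computability theory [17], and the distinction between one limit and two successive limits is the theme of [4]. Gaussian inputs are a standard tool against adaptive algorithms [21]. An argument with nested neighbourhoods that gains probability in each round occurs in [5].

## 2. Preliminaries

Call a Banach space $E$ *admissible* if it is reflexive and strictly convex and its norm is Fréchet differentiable away from $0$. It has the *Kadec–Klee property* if $y_n\rightharpoonup y$ and $\|y_n\|\to\|y\|$ imply $y_n\to y$. A set is *boundedly compact* if its intersection with every closed ball is compact.

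Let $E$ be admissible. For $y\in E$, let $Jy$ be the unique functional with $\langle y,Jy\rangle=\|y\|^2=\|Jy\|^2$. By Šmulian's criterion [15],
$$\|f_n\|\to\|y\|\ \text{ and }\ \langle y,f_n\rangle\to\|y\|^2\quad\Longrightarrow\quad \|f_n-Jy\|\to0. \tag{2.1}$$
In particular, $J$ is norm-to-norm continuous. Put
$$\phi(z,y)=\|z\|^2-2\langle z,Jy\rangle+\|y\|^2 .$$
Then $\phi(z,y)\ge(\|z\|-\|y\|)^2$, and $\phi(z,y)=0$ only for $z=y$. Expanding gives
$$\phi(z,w)+\phi(w,y)-\phi(z,y)=2\langle z-w,Jy-Jw\rangle. \tag{2.2}$$
We write $\Pi_Dy$ for the unique minimizer of $\phi(\cdot,y)$ on $D$. It exists whenever $D$ is nonempty, closed and convex [1].

All bifunctions are assumed to satisfy the usual conditions on their domains:

- (A1) $F(z,z)=0$;
- (A2) $F(z,y)+F(y,z)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tw+(1-t)z,y)\le F(z,y)$;
- (A4) $F(z,\cdot)$ is convex and lower semicontinuous.

The mapping $S:C\to C$ is assumed to satisfy:

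- (S1) $\phi(p,Sz)\le\phi(p,z)$ for $p\in\mathrm{Fix}(S)$ and $z\in C$;
- (S2) if $z_n\to z$ and $Sz_n\to z$, then $Sz=z$.

Every relatively nonexpansive mapping has these two properties.

**Lemma 2.1** ([6, 20]). *Let $C$ be a nonempty closed convex subset of an admissible space $E$, and let $F$ satisfy (A1)–(A4). For $r>0$ and $y\in E$ there is a unique point $w=T^F_ry\in C$ such that*
$$F(w,z)+\tfrac1r\langle z-w,Jw-Jy\rangle\ge0\quad\text{for all }z\in C.$$

If $p\in EP(F)$, then $F(w,p)\le0$ by (A2). Hence
$$\langle p-T_r^Fy,\,Jy-JT^F_ry\rangle\le0\qquad(p\in EP(F)). \tag{2.3}$$

**Lemma 2.2.** *Let $E$ be admissible and $\phi(y,w_n)\to0$. Then $\|w_n\|\to\|y\|$, $Jw_n\to Jy$ and $w_n\rightharpoonup y$.*

*Proof.* The lower bound for $\phi$ gives $\|w_n\|\to\|y\|$, and then $\langle y,Jw_n\rangle\to\|y\|^2$. So $Jw_n\to Jy$ by (2.1). Consequently
$$\langle w_n,Jy\rangle=\|w_n\|^2+\langle w_n,Jy-Jw_n\rangle\to\|y\|^2.$$
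Every weak cluster point $w$ of $\{w_n\}$ therefore satisfies $\phi(w,y)\le0$, that is, $w=y$. ∎

**Lemma 2.3.** *In the setting of Lemma 2.1, let $y_n\to y$, $\inf_n r_n>0$ and $w_n=T^F_{r_n}y_n$. If $\langle y-w_n,Jy_n-Jw_n\rangle\le0$ for all $n$, then $\phi(y,w_n)\to0$ and $y\in EP(F)$.*

*Proof.* By (2.2), $\phi(y,w_n)\le\phi(y,y_n)\to0$. Lemma 2.2 gives $w_n\rightharpoonup y$, so $y\in C$, and also $Jw_n-Jy_n\to0$. For $z\in C$,
$$F(z,w_n)\le-F(w_n,z)\le\tfrac1{r_n}\langle z-w_n,Jw_n-Jy_n\rangle\to0.$$
By (A4), $F(z,y)\le0$ for all $z\in C$. For $z_t=tz+(1-t)y$ with $0<t<1$, it follows that
$$0=F(z_t,z_t)\le tF(z_t,z)+(1-t)F(z_t,y)\le tF(z_t,z).$$
Now (A3) gives $F(y,z)\ge0$. ∎

The next two lemmas are used in Section 4.

**Lemma 2.4.** *Let $C$ be a closed convex subset of a reflexive space $E$, and suppose that $C$ is not boundedly compact. There are $c\in C$ and weakly null sequences $\{u_l\}\subset E$ and $\{f_l\}\subset E^*$ such that*
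$$c+2u_l\in C,\qquad\langle c,f_l\rangle=0,\qquad\langle u_k,f_l\rangle=\delta_{kl}.$$

*Proof.* Take a bounded sequence $\{c_l\}\subset C$ with no norm convergent subsequence. We may assume that $c_l\rightharpoonup c\in C$ and that $u_l=(c_l-c)/2$ is bounded away from $0$. By the Bessaga–Pełczyński selection principle [2], we may also assume that $\{u_l\}$ is a basic sequence.

The closed spans of its tails intersect in $\{0\}$. So, if $c\ne0$, we can discard finitely many terms so that $c$ lies outside the closed span of $\{u_l\}$. The coordinate functionals then have uniformly bounded extensions $f_l\in E^*$ that vanish at $c$. Pass to a subsequence with $f_l\rightharpoonup f$. Since $f$ vanishes at $c$ and at every $u_k$, replacing $f_l$ by $f_l-f$ finishes the proof. ∎

**Lemma 2.5** (cf. [21]). *Let $E$ be separable and reflexive, let $a$ be a Gaussian random element of $E^*$, and let $b_k:\mathbb R^{k-1}\to E$, $1\le k\le n$, be Borel maps. Define $y_k=\langle b_k(y_1,\dots,y_{k-1}),a\rangle$ recursively. Suppose that, for Lebesgue almost every $t\in\mathbb R^n$, the Gaussian vector*
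$$\big(\langle b_k(t_1,\dots,t_{k-1}),a\rangle\big)_{k\le n}$$
*has a nonsingular covariance, and let $\pi_t$ be its continuous density. Then $(y_1,\dots,y_n)$ has the density $t\mapsto\pi_t(t)$.*

*Proof.* Assume inductively that $(y_1,\dots,y_{k-1})$ has a density. Assume also that, given its value $(t_1,\dots,t_{k-1})$, the law of $a$ is the Gaussian law obtained by conditioning on $\langle b_l,a\rangle=t_l$ for $l<k$, with the vectors $b_l=b_l(t_1,\dots,t_{l-1})$ held fixed.

Under this conditional law, $b_k$ is a fixed vector as well. The conditional variance of $\langle b_k,a\rangle$ is positive for Lebesgue almost every $(t_1,\dots,t_{k-1})$, hence almost surely. So the conditional density of $y_k$, and the law of $a$ after conditioning further on $y_k=t_k$, are the same as for fixed vectors. This continues the induction. The product of the $n$ conditional densities is $\pi_t(t)$. ∎

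## 3. Strong convergence theorems

**Theorem 3.1.** *Let $E_1$ and $E_2$ be admissible, and let $E_1$ have the Kadec–Klee property. Let $C,Q,A$ be as in Section 1, let $F,H$ satisfy (A1)–(A4), and let $S$ satisfy (S1)–(S2). Let $X_1\subset X_2\subset\cdots$ be linear subspaces of $E_1$ such that $Z=\overline{\bigcup_nX_n}$ contains $C$. Let $0<\lambda_1\le\lambda_2\le\cdots$ tend to $\infty$, and let $\inf_n r_n>0$ and $\inf_n s_n>0$.*

*Fix $x\in E_1$. Start with the function $p_1=0$ and with records $\rho_k=\infty$ for all $k\in\mathbb N$. At step $n$, choose for each $k\le n$ a point $x_{n,k}\in X_n$ with*
$$d_{n,k}:=\phi(x_{n,k},x)+\lambda_kp_n(x_{n,k})\le\inf_{z\in X_n}\{\phi(z,x)+\lambda_kp_n(z)\}+\frac1k, \tag{3.1}$$
*and then set*
$$\begin{cases}
k_n=\min\{k\le n: d_{n,k}<\rho_k-1/k\},\\
x_n=x_{n,k_n},\quad d_n=d_{n,k_n},\quad\text{replace }\rho_{k_n}\text{ by }d_n,\\
u_n=T^F_{r_n}x_n,\quad w_n=T^H_{s_n}Ax_n,\\
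\ell_n^1(z)=\langle z-u_n,Jx_n-Ju_n\rangle,\\
\ell_n^2(z)=\langle Az-w_n,JAx_n-Jw_n\rangle,\\
\ell_n^3(z)=\phi(z,Su_n)-\phi(z,u_n),\\
\kappa_n=1+\|Jx_n-Ju_n\|+\|JAx_n-Jw_n\|+2\|Ju_n-JSu_n\|,\\
p_{n+1}=\max\{p_n,\ \ell^1_n/\kappa_n,\ \ell^2_n/\kappa_n,\ \ell^3_n/\kappa_n\}.
\end{cases} \tag{3.2}$$
*Then the following hold.*

*(a) Every $k\in\mathbb N$ occurs in $\{k_n\}$ at least once and only finitely often. Let $n(k)$ be the last step at which it occurs.*

*(b) If $\Gamma\ne\emptyset$, then $x_{n(k)}\to\Pi_\Gamma x$ strongly as $k\to\infty$, and $\liminf_nd_n=\phi(\Pi_\Gamma x,x)$.*

*(c) If $\Gamma\neq\emptyset$ and $\lambda_n\operatorname{dist}(\Pi_\Gamma x,X_n)\to0$, then the whole sequence $\{x_n\}$ converges strongly to $\Pi_\Gamma x$.*

*(d) If $\Gamma=\emptyset$, then $d_n\to\infty$.*

*Proof.* At the start of step $n$ we have $\rho_n=\infty$, so $k_n$ is well defined. The functions $\ell_n^i$ are affine. The functions $p_n$ are convex, nonnegative, nondecreasing in $n$, and Lipschitz with constant $L=\max\{1,\|A\|\}$. By (2.3) and (S1), they vanish on $\Gamma$. Hence
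$$D=\{z\in Z:p_n(z)=0\text{ for all }n\}$$
is a closed convex set containing $\Gamma$. By (3.1),
$$d_{n,k}\le\phi(z',x)+\lambda_kL\|z'-z\|+\frac1k\qquad(z\in D,\ z'\in X_n,\ k\le n). \tag{3.3}$$

*Step 1: the records settle.* After the first selection of $k$, the record $\rho_k$ is finite and nonnegative. Each later selection lowers it by more than $1/k$. So $k$ is selected finitely often, and $k_n\to\infty$.

Fix $k$. For large $n$ we have $k<k_n$, so $k$ fails the test in (3.2). In particular $\rho_k$ is then finite, which proves (a), and
$$d_{n(k)}\le d_{n,k}+\frac1k\quad\text{for all large }n.$$
Given $z\in D$, apply (3.3) with points $z'_n\in X_n$ tending to $z$, and let $n\to\infty$. This gives
$$d_{n(k)}\le\phi(z,x)+\frac2k\qquad(z\in D,\ k\in\mathbb N). \tag{3.4}$$
Note also that $n(k)\ge k$.

*Step 2: weak cluster points.* Suppose that $m_j\to\infty$ and that $\{d_{m_j}\}$ is bounded. Since $\phi(x_n,x)\le d_n$, the sequence $\{x_{m_j}\}$ is bounded. For fixed $l$ and large $j$,
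$$p_l(x_{m_j})\le p_{m_j}(x_{m_j})\le d_{m_j}/\lambda_{k_{m_j}}\to0.$$
Each $p_l$ is weakly lower semicontinuous and $Z$ is weakly closed. So every weak cluster point of $\{x_{m_j}\}$ lies in $D$. In particular, $D=\emptyset$ implies $d_n\to\infty$.

*Step 3: strong convergence.* Suppose that $D\ne\emptyset$, and put $q=\Pi_Dx$ and $d=\phi(q,x)$. Step 2 and the weak lower semicontinuity of $\phi(\cdot,x)$ give $\liminf_nd_n\ge d$. Together with (3.4), this yields
$$\lim_kd_{n(k)}=\liminf_nd_n=d.$$

Let $m_j\to\infty$ with $d_{m_j}\to d$. Every weak cluster point $z$ of $\{x_{m_j}\}$ lies in $D$ and satisfies $\phi(z,x)\le d$, so $z=q$. Thus $x_{m_j}\rightharpoonup q$ and $\phi(x_{m_j},x)\to\phi(q,x)$, whence $\|x_{m_j}\|\to\|q\|$. By the Kadec–Klee property,
$$m_j\to\infty\ \text{ and }\ d_{m_j}\to d\quad\Longrightarrow\quad x_{m_j}\to q. \tag{3.5}$$
In particular, $x_{n(k)}\to q$.

*Step 4: the limit is a solution.* Since $q\in D$, we have $\ell^i_n(q)\le0$ for all $i$ and $n$. Lemma 2.3, applied to $x_{n(k)}\to q$, gives $q\in EP(F)$ and $\phi(q,u_{n(k)})\to0$. Applied in $E_2$ to $Ax_{n(k)}\to Aq$, it gives $Aq\in EP(H)$. Moreover,
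$$\phi(q,Su_{n(k)})\le\phi(q,u_{n(k)})\to0.$$
By Lemma 2.2 and the Kadec–Klee property, both $u_{n(k)}$ and $Su_{n(k)}$ converge strongly to $q$. So $Sq=q$ by (S2).

Thus $D\ne\emptyset$ implies $q\in\Gamma$. As $\Gamma\subset D$, the point $q$ is the unique minimizer of $\phi(\cdot,x)$ on $\Gamma$. This proves (b). If $\Gamma=\emptyset$, then $D=\emptyset$, and Step 2 gives (d).

*Step 5: the whole sequence.* Under the hypothesis of (c), choose $z_n'\in X_n$ with $\lambda_n\|z_n'-q\|\to0$. Since $k_n\le n$, inequality (3.3) gives
$$d_n\le\phi(z'_n,x)+\lambda_nL\|z'_n-q\|+\frac1{k_n}\to d.$$
Hence $d_n\to d$, and (3.5) proves (c). ∎

Taking $X_n=E_1$ makes the approximation condition in (c) automatic.

**Corollary 3.2.** *In Theorem 3.1, let $X_n=E_1$ for all $n$. If $\Gamma\ne\emptyset$, then $x_n\to\Pi_\Gamma x$ strongly.*

**Corollary 3.3.** *In Theorem 3.1, let $\{e_n\}$ have dense linear span in $E_1$, and let $X_n=\operatorname{span}\{e_1,\dots,e_n\}$. Then the only new value of $A$ needed at step $n$ is $Ae_n$.*

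*If $M\subset E_1$ is a countable union of compact sets, there is a sequence $\{\lambda_n\}$, depending only on $M$ and $\{e_n\}$, such that $x_n\to\Pi_\Gamma x$ strongly whenever $\Gamma\neq\emptyset$ and $\Pi_\Gamma x\in M$. If $C$ is boundedly compact, one may take $M=C$.*

*Proof.* The vectors $Ae_1,\dots,Ae_n$ determine $A$ on $X_n$. This suffices to compute $Ax_n$ and the restriction of $p_n$ to $X_n$.

Write $M=\bigcup_jM_j$ with increasing compact sets $M_j$. By Dini's theorem, $\operatorname{dist}(\cdot,X_n)\to0$ uniformly on each $M_j$. Choose $n_1<n_2<\cdots$ with $\operatorname{dist}(\cdot,X_{n_j})\le j^{-2}$ on $M_j$. Put $\lambda_n=1$ for $n<n_1$, and $\lambda_n=j$ for $n_j\le n<n_{j+1}$. Then $\lambda_n\operatorname{dist}(z,X_n)\to0$ for every $z\in M$, and Theorem 3.1(c) applies. ∎

**Remark 3.4.** The hypotheses of [10, Theorem 3.1] on the spaces and the problem imply ours. We need neither uniform convexity, uniform smoothness, a point of $A^{-1}(Q)$, nor the subproblem (1.1).

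The proof in [10] uses that every solution belongs to every $U_n$. This can fail, and the stated conclusion can fail with it. In the notation of [10, (3.1)], take
$$E_1=E_2=C=Q=\mathbb R,\quad A=S=I,\quad F=H=0,\quad x=0,\quad v=10,\quad\alpha_n=\tfrac12.$$
Then $U_1=[9,11]$, $z_1=9$, $y_1=9/2$ and $C_1=[9/4,\infty)$. So $x_n\ge9/4$ for all $n\ge2$, although $\Pi_\Gamma x=0$.

**Remark 3.5.** One can view (3.2) as maintaining a list whose $k$th entry is overwritten by $x_n$ when $k_n=k$. Parts (a) and (b) say that each entry settles and that, if $\Gamma\ne\emptyset$, the settled entries converge. The algorithm does not announce when an entry has settled. The next section shows that, in general, no method based on forward evaluations can produce a convergent sequence directly.

## 4. Limits on weak convergence

In this section the spaces are separable. A *forward method* draws a random seed $\omega$. At step $n$ it chooses $v_n\in E_1$ as a measurable function of $(\omega,Av_1,\dots,Av_{n-1})$ and receives $Av_n$. It then outputs $x_n\in E_1$ as a measurable function of $(\omega,Av_1,\dots,Av_n)$.

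These functions may depend in any way on all the data other than $A$. Projections, resolvents and storage are therefore free. A method that makes finitely many evaluations between outputs is included by repeating outputs.

**Theorem 4.1.** *Let $E_1$ be separable and reflexive, and let $E_2=\mathbb R$. Let $C\subset E_1$ be closed and convex but not boundedly compact, and let $\varepsilon>0$. There are a bounded closed convex set $K\subset C$ and a number $R$ with the following property.*

*For every forward method there is $a\in E_1^*$ with $\|a\|\le R$ such that*
$$K_a=\{z\in K:\langle z,a\rangle=1\}$$
*is nonempty, and the outputs for $A=\langle\cdot,a\rangle$ converge weakly to a point of $K_a$ with probability less than $\varepsilon$.*

*Proof.* We build $K$ from $m$ pieces, together with a family of random functionals. Whether a piece contains a solution will be switched by parameter changes that finitely many evaluations can hardly detect.

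Fix an integer $d>5/\varepsilon$ and put $m=2^d$. Let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ carry its usual compact topology.

*Step 1: the set $K$.* Let $\{\psi_l\}$ be a sequence in the unit ball of $E_1^*$ that separates points. Let $\gamma_l$ be independent standard normal variables, and put $\xi=\sum_l2^{-l}\gamma_l\psi_l$. Then $\mathbb E\|\xi\|\le1$, and the covariance
$$(v\,|\,v')=\sum_l4^{-l}\langle v,\psi_l\rangle\langle v',\psi_l\rangle$$
is an inner product on $E_1$. By dominated convergence, it is jointly weakly sequentially continuous.

Take $c,u_l,f_l$ from Lemma 2.4. Since $(u_l\,|\,u_l)\to0$, we can select distinct terms, labelled $u_\alpha$ and $u_{\alpha,i,j}$ for $1\le\alpha\le m$ and $i,j\in\mathbb N$, such that
$$\sum_{\alpha,i,j}2^i(u_{\alpha,i,j}\,|\,u_{\alpha,i,j})^{1/2}\le\frac14.$$
Label the corresponding functionals in the same way, and put $u_{\alpha,i,\infty}=0$ and $f_{\alpha,i,\infty}=0$. By Markov's inequality, the event
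$$G=\big\{\|\xi\|\le4\ \text{ and }\ |\langle u_{\alpha,i,j},\xi\rangle|\le2^{-i}\text{ for all }\alpha,i,j\big\}$$
has probability at least $1/2$.

For $\mu\in\overline{\mathbb N}^{\mathbb N}$, define
$$z_\alpha(\mu)=c+u_\alpha+\sum_i2^{-i}u_{\alpha,i,\mu_i}
=\tfrac12(c+2u_\alpha)+\sum_i2^{-i-1}(c+2u_{\alpha,i,\mu_i}).$$
These points form a bounded subset of $C$. Let $K$ be their closed convex hull. By biorthogonality,
$$\langle z,f_\alpha\rangle\ge0,\qquad\sum_\alpha\langle z,f_\alpha\rangle=1\qquad(z\in K). \tag{4.1}$$

*Step 2: the functionals.* Let $\Lambda\subset\overline{\mathbb N}^{\mathbb N}$ consist of the sequences with infinitely many finite entries. It is a $G_\delta$ set, hence a Polish space. Call a sequence *complete* if all its entries are finite. The complete sequences form a dense $G_\delta$ subset of $\Lambda$, and the incomplete ones are also dense.

Let $\eta_{\alpha,i}\in\{0,1\}$ be independent fair coins, with $\eta$, $\xi$ and the seed $\omega$ independent. For $\theta=(\theta_1,\dots,\theta_m)\in\Lambda^m$, put $\nu_{\alpha,i}=2\theta_{\alpha,i}-\eta_{\alpha,i}$, which is $\infty$ when $\theta_{\alpha,i}=\infty$. Define
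$$\zeta_\alpha=z_\alpha(\nu_\alpha),\qquad h=3\sum_{\alpha,i}2^{-i}f_{\alpha,i,\nu_{\alpha,i}},\qquad Tv=v-\sum_\alpha\langle v,f_\alpha\rangle\zeta_\alpha,$$
and
$$\langle v,a^\theta\rangle=\langle v,h\rangle+\langle Tv,\xi\rangle.$$
The norms of $h$ and $T$ are bounded independently of $\theta$ and $\eta$. So there is a constant $R$ with $\|a^\theta\|\le R$ on $G$.

Since $Tz_\alpha(\mu)=z_\alpha(\mu)-\zeta_\alpha$, we have
$$\langle z_\alpha(\mu),a^\theta\rangle=\sum_i\Big(3\cdot4^{-i}\,\mathbf 1_{\{\mu_i=\nu_{\alpha,i}<\infty\}}+2^{-i}\langle u_{\alpha,i,\mu_i}-u_{\alpha,i,\nu_{\alpha,i}},\xi\rangle\Big).$$
The $i$th term equals $3\cdot4^{-i}$ if $\mu_i=\nu_{\alpha,i}<\infty$. Otherwise, on $G$, it is at most $2\cdot4^{-i}$. Put $\delta_\alpha=\sum_{i:\theta_{\alpha,i}=\infty}4^{-i}$. On $G$, the inequality
$$\langle z,a^\theta\rangle\le1-\sum_\alpha\delta_\alpha\langle z,f_\alpha\rangle$$
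then holds at all the generating points of $K$, and hence on $K$. With (4.1), this shows that on $G$:
$$\begin{aligned}
&\text{if $\theta_\alpha$ is complete, then }\zeta_\alpha\in K_{a^\theta};\\
&\text{if $\theta_\alpha$ is incomplete, then }f_\alpha\text{ vanishes on }K_{a^\theta}.
\end{aligned} \tag{4.2}$$

*Step 3: continuity of the output law.* Fix a forward method, and let $x^\theta_n$ be its outputs for $a^\theta$. We claim that, for each $n$, the law of $(x_1^\theta,\dots,x_n^\theta)$ depends continuously on $\theta\in\Lambda^m$ in total variation.

We may assume that the queries are always linearly independent. Indeed, a query in the span of the earlier ones can be answered by linearity and replaced by the first term of a fixed dense sequence outside that span. Write the queries as $b_k=b_k(\omega,t_1,\dots,t_{k-1})$, where the $t_l$ are the answers received.

Fix $\theta$, $\omega$ and $t\in\mathbb R^n$, and let $V=\operatorname{span}\{b_1,\dots,b_n\}$. Given $\eta$, the vector $(\langle b_k,a^\theta\rangle)_{k\le n}$ is Gaussian, with mean and covariance
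$$\big(\langle b_k,h\rangle\big)_k,\qquad\big((Tb_k\,|\,Tb_l)\big)_{k,l}. \tag{4.3}$$
If the covariance is singular, then $V$ contains a nonzero vector $v$ with $Tv=0$. Such a vector has the form $v=\sum_\alpha\beta_\alpha\zeta_\alpha$. Choose $\alpha$ with $\beta_\alpha\ne0$. For each $i$ in the infinite set $I_\alpha=\{i:\theta_{\alpha,i}<\infty\}$,
$$\eta_{\alpha,i}=2^i\langle v/\beta_\alpha,\ f_{\alpha,i,2\theta_{\alpha,i}-1}\rangle.$$
Thus $(\eta_{\alpha,i})_{i\in I_\alpha}$ lies in a linear image of $V$ that does not depend on $\eta$. A sequence space of dimension at most $n$ contains at most $2^n$ zero–one sequences, because some $n$ coordinates determine its elements. Hence the covariance in (4.3) is nonsingular for almost every $\eta$.

By Fubini's theorem and Lemma 2.5, the joint law of $\omega$, $\eta$ and the first $n$ answers has a density with respect to $\mathbb P_\omega\otimes\mathbb P_\eta\otimes dt$. Its value at $(\omega,\eta,t)$ is the Gaussian density with parameters (4.3), evaluated at $t$.

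Now let $\theta^{(l)}\to\theta$. For fixed $\eta$, the corresponding $h$ and $\zeta_\alpha$ converge weakly, because the sequences in Lemma 2.4 are bounded and weakly null. So the parameters (4.3) converge, and the densities converge almost everywhere. By Scheffé's lemma, they converge in $L^1$. The first $n$ outputs are a fixed measurable function of $\omega$ and the first $n$ answers, which proves the claim.

*Step 4: accumulating disjoint events.* Suppose that the method succeeds with probability at least $\varepsilon$ for every $a$ with $\|a\|\le R$ and $K_a\ne\emptyset$. For $\Sigma\subset\{1,\dots,m\}$, write $f_\Sigma=\sum_{\alpha\in\Sigma}f_\alpha$.

We construct sets $\{1,\dots,m\}=\Sigma_0\supset\dots\supset\Sigma_d$ with $|\Sigma_k|=2^{d-k}$, sets $\Lambda^m=W_0\supset\dots\supset W_d$, and integers $N_1,\dots,N_d$, with two properties.

- The set $W_k$ is a product. Its $\alpha$th factor is a nonempty open subset of $\Lambda$ if $\alpha\in\Sigma_k$, and a single incomplete sequence otherwise.
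- For $k\ge1$ and every $\theta\in W_k$, we have $\mathbb P\big(B^\theta_k(\Sigma_k,N_k)\big)\ge\varepsilon/5$, where
$$B_k^\theta(\Sigma,N)=\Big\{\text{for all }n\ge N:\ \langle x^\theta_n,f_\Sigma\rangle\le\tfrac23\ \text{ and }\ \langle x_n^\theta,f_{\Sigma_j}\rangle\ge\tfrac34\text{ for }0\le j<k\Big\}.$$

Suppose that stage $k-1$ has been reached, and split $\Sigma_{k-1}$ into two halves. The set $W_{k-1}$ is a Baire space. The points $\theta\in W_{k-1}$ with $\theta_\alpha$ complete for all $\alpha\in\Sigma_{k-1}$ form a dense $G_\delta$ subset $W'$.

Let $\theta\in W'$. On $G$, the set $K_{a^\theta}$ is nonempty by (4.2). By (4.1) and (4.2), each of its points $z$ satisfies $\langle z,f_{\Sigma_j}\rangle=1$ for all $j<k$, and $\langle z,f_\Sigma\rangle\le1/2$ for at least one of the two halves $\Sigma$. So, on $G$, success of the method implies $B^\theta_k(\Sigma,N)$ for some half $\Sigma$ and some $N$. By Fubini's theorem, the union of these events has probability at least $\varepsilon/2$. They increase with $N$, so one of them has probability at least $\varepsilon/5$.

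Consequently $W'$ is covered by the countably many sets
$$\{\theta\in W_{k-1}:\mathbb P(B^\theta_k(\Sigma,N))\ge\varepsilon/5\}.$$
Each of these sets is closed in $W_{k-1}$. Indeed, imposing the conditions only for $N\le n\le N'$ gives a probability that is continuous in $\theta$ by Step 3, and $\mathbb P(B^\theta_k(\Sigma,N))$ is the infimum of these probabilities over $N'$.

By Baire's theorem, one of the sets has nonempty interior in $W_{k-1}$. Call its parameters $\Sigma_k$ and $N_k$, and choose a nonempty relatively open product set inside it. For each $\alpha\in\Sigma_{k-1}\setminus\Sigma_k$, shrink the $\alpha$th factor to one incomplete sequence. This defines $W_k$ and completes the construction.

Finally, take $\theta\in W_d$. Each of the $d$ events $B^\theta_k(\Sigma_k,N_k)$ has probability at least $\varepsilon/5$. They are pairwise disjoint: for $k<l$, the $k$th requires $\langle x^\theta_n,f_{\Sigma_k}\rangle\le2/3$ for large $n$, while the $l$th requires $\langle x^\theta_n,f_{\Sigma_k}\rangle\ge3/4$. Hence $d\varepsilon/5\le1$, contrary to the choice of $d$. ∎

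**Theorem 4.2.** *Let $E_1$ and $E_2\ne\{0\}$ be separable admissible spaces, and let $E_1$ have the Kadec–Klee property. Let $\{e_n\}$ have dense span in $E_1$, and let $C\subset E_1$ be nonempty, closed and convex. The following are equivalent.*

*(i) The set $C$ is boundedly compact.*

*(ii) For some $\{\lambda_n\}$, the scheme (3.1)–(3.2) with $X_n=\operatorname{span}\{e_1,\dots,e_n\}$ converges strongly to $\Pi_\Gamma x$ for all data $Q,A,F,H,S,x$ as in Theorem 3.1 with $\Gamma\ne\emptyset$.*

*(iii) There is $\varepsilon>0$ such that, for all $Q,F,H$, some forward method converges weakly to a point of $\Omega$ with probability at least $\varepsilon$ for every $A$ of rank one with $\Omega\ne\emptyset$.*

*Proof.* Corollary 3.3 shows that (i) implies (ii).

To deduce (iii) from (ii), take $S=I$ and $r_n=s_n=1$. Only measurability needs checking. Choose $x_{n,k}$ as the first term of a fixed dense sequence in $X_n$ that satisfies (3.1). For $w=T_1^Fy$ and $w'=T_1^Fy'$, adding the two resolvent inequalities and using (A2) gives
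$$\phi(w,w')+\phi(w',w)\le2\|w-w'\|\,\|Jy-Jy'\|.$$
As $y'\to y$, this shows first that $w'$ stays bounded and then that $\phi(w,w')\to0$. By Lemma 2.2, $T^F_1$ is norm-to-weak continuous, hence Borel by separability. The same holds for $T^H_1$. So the scheme is a deterministic forward method.

Suppose that (i) fails, and let $\varepsilon>0$. Take $K$ from Theorem 4.1 and a unit vector $e\in E_2$. Put
$$Q=\{e\},\qquad H=0,\qquad F(z,y)=\operatorname{dist}(y,K)-\operatorname{dist}(z,K).$$
Then (A1)–(A4) hold and $EP(F)=K$. For $Az=\langle z,a\rangle e$ we have $\Omega=K_a$. By Theorem 4.1, (iii) fails. ∎

## 5. Applications

The split feasibility problem asks for a point of $C\cap A^{-1}(Q)$. It is the case $F=H=0$, $S=I$. In (3.2) we then have $u_n=\Pi_Cx_n$, $w_n=\Pi_QAx_n$ and $\ell^3_n=0$. When $E_2$ is infinite-dimensional, the criterion remains exact for this smaller class of problems.

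**Theorem 5.1.** *Let the spaces, $\{e_n\}$ and $C$ be as in Theorem 4.2.*

*(a) If $C$ is boundedly compact, the scheme of Corollary 3.3 converges strongly to $\Pi_{C\cap A^{-1}(Q)}x$ for every consistent split feasibility problem on $C$.*

*(b) If $C$ is not boundedly compact and $\dim E_2=\infty$, then for every $\varepsilon>0$ there is a closed convex set $Q$ with the following property. For every forward method there is $A$ with $C\cap A^{-1}(Q)\ne\emptyset$ for which the probability of weak convergence to a solution is less than $\varepsilon$.*

*Proof.* Part (a) is a case of Corollary 3.3. For (b), take $K$ and $\{\psi_l\}$ from the proof of Theorem 4.1. Let $g_0,g_1,\dots$ be a normalized basic sequence in $E_2$. The operator $Bz=\sum_{l\ge1}2^{-l}\langle z,\psi_l\rangle g_l$ is bounded and injective. Put
$$Q=g_0+B(K),\qquad Az=\langle z,a\rangle g_0+Bz.$$
Then $Q$ is convex and weakly compact, and $C\cap A^{-1}(Q)=K_a$. An evaluation of $A$ is obtained from one evaluation of $a$, so Theorem 4.1 applies. ∎

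The same results decide which Banach spaces of regular solutions are enough for convergence.

**Theorem 5.2.** *Let the spaces and $\{e_n\}$ be as in Theorem 4.2, and let $M$ be a Banach space continuously embedded in $E_1$. If the embedding is compact, one choice of $\{\lambda_n\}$ in Corollary 3.3 gives strong convergence whenever $\Gamma\neq\emptyset$ and $\Pi_\Gamma x\in M$. If it is not compact, the conclusion of Theorem 4.1 holds for every $\varepsilon>0$ with a set $K\subset M$.*

*Proof.* In the first case, $M$ lies in a countable union of compact subsets of $E_1$, and Corollary 3.3 applies.

In the second case, the unit ball of $M$ contains a sequence that is uniformly separated and weakly convergent in $E_1$. Its consecutive differences $y_l$ are bounded in $M$, and in $E_1$ they are weakly null and bounded away from $0$. Put
$$C=\Big\{\sum_lt_ly_l:t_l\ge0,\ \sum_lt_l\le1\Big\}\subset M.$$
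The map $t\mapsto\sum_lt_ly_l$ is weak*-to-weak continuous from $\ell^1=c_0^*$ into $E_1$. So $C$ is convex and weakly compact. It contains every $y_l$, so it is not norm compact. Apply Theorem 4.1 to $C$. ∎

**Example 5.3.** Let $E_1=L^p(0,1)$ with $1<p<\infty$, let $\{e_n\}$ be the Haar system, and let $\lambda_n=\log(n+1)$. If $z$ is Hölder continuous with exponent $\beta\in(0,1]$, then $\operatorname{dist}(z,X_n)=O(n^{-\beta})$. If $z$ has bounded variation, then $\operatorname{dist}(z,X_n)=O(n^{-1/p})$. By Theorem 3.1(c), the whole sequence converges whenever $\Pi_\Gamma x$ has either property. The exponent need not be known.

In particular, the scheme converges for every consistent problem on
$$C=\{z:0\le z\le1,\ z\text{ nondecreasing}\}.$$
If monotonicity is dropped, $C$ is no longer compact, and by Theorem 4.2 no forward method handles all consistent problems on $C$. Knowing that all solutions are continuous is not enough either, by Theorem 5.2, since the embedding of $C[0,1]$ in $L^p(0,1)$ is not compact. In both cases Theorem 3.1(b) still applies.

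## 6. Conclusions

In separable admissible spaces, with the Kadec–Klee property in the first, one evaluation of $A$ per step determines $\Pi_\Gamma x$ for every consistent problem, as the strong limit of approximations that are each revised finitely often. Convergence of the whole sequence can be guaranteed for all such problems on $C$ exactly when $C$ is boundedly compact. Randomization and weak convergence do not enlarge this class of sets.

These results concern the information needed about $A$. The algorithm stores all its cuts and approximately solves $n$ convex programs at step $n$, and we prove no rate of convergence.
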